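# Large Scale Canonical Correlation Analysis at the Cost of One Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative algorithms for Canonical Correlation Analysis (CCA) usually run a least squares solver inside an eigenvalue iteration. Their best known guarantees pay for both loops: the square root of a condition number, times the inverse square root of a gap or of the target accuracy. We present B-CCA, an algorithm whose cost is, up to logarithms, that of one ridge regression. It finds the top $k$ canonical correlations to relative error $\epsilon$ with $\tilde O(kR/\sqrt\epsilon)$ matrix–vector products, where $R$ is the norm of the top $k$ canonical weights. This bound involves neither a condition number nor a gap, and we prove a matching lower bound. We also bound the distance to the true canonical subspace after finitely many iterations, improving the bounds for L-CCA and its accelerated successors.

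## 1 Introduction

CCA finds the most correlated directions in the column spaces of two data matrices $X\in\mathbb R^{n\times p_1}$ and $Y\in\mathbb R^{n\times p_2}$. When the matrices are sparse and have many columns, whitening them is too expensive, and one wants an algorithm that only multiplies by them. We measure its cost in *passes*. A pass multiplies each of $X,X^\top,Y,Y^\top$ by $k$ vectors, where $k$ is the number of canonical variables wanted.

Lu and Foster [1] proposed L-CCA, which runs $t_1$ orthogonal iterations with $t_2$ gradient steps in each. Let $d_1\ge d_2\ge\cdots$ be the canonical correlations and $\gamma=1-d_{k+1}^2/d_k^2$. Their main theorem bounds the distance from the output to the top $k$ canonical variables by

$$C_1\Big(\frac{d_{k+1}}{d_k}\Big)^{2t_1}+\frac{C_2}{\gamma}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2t_2}.\tag{1}$$

Here $\kappa$ is the condition number of the covariance matrices, after some top principal components have optionally been removed. This amounts to $\tilde O(\kappa/\gamma)$ passes, where $\tilde O$ hides logarithmic factors.

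CCALin [2] lowered the count to $\tilde O(\sqrt\kappa/\gamma)$, and [3] applied shift-and-invert to the case $k=1$. LazyCCA [4] reached $\tilde O(\sqrt{\kappa/\gamma})$, counted in groups of $k$ products. It also gave the gap-free bound $\tilde O(\sqrt{\kappa/\epsilon})$ for relative error $\epsilon$ in the correlations. Accelerated block methods were later developed in [5, 6]. To our knowledge the rates of [4] are still the best global guarantees in this model. All these bounds charge every outer iteration for the worst conditioned direction of the data, even when that direction is unrelated to the correlations being sought.

This paper removes that charge. Scale the data so that $\|X\|,\|Y\|\le1$, and let $R$ be the spectral norm of the top $k$ canonical weights. Then $R^2\le\kappa$, and the ratio $\kappa/R^2$ can be arbitrarily large. With $\tilde O(t_1t_2)$ passes from a random start, B-CCA returns correlations $\hat d_i\ge d_i/(1+R^2/t_2^2)$ for all $i\le k$, and it replaces (1) by

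$$\min\left\{\frac{\mathcal E_x+\mathcal E_y}{\sqrt\gamma},\ \ \sqrt k\Big(\frac{\sqrt\chi}{t_2}\Big)^{t_1}\right\}.\tag{2}$$

The numbers $\mathcal E_x,\mathcal E_y\le\sqrt kR/t_2$ are the errors of a ridge regression, with penalty $t_2^{-2}$, of the *true* canonical variables on the data. The number $\chi\le2\kappa/\gamma$ weighs each canonical direction by its own gap. Both terms can be polynomially better than earlier bounds. On the problems described in Section 5, the number of passes falls from $T$ to $\sqrt T$. The correlation bound is optimal up to logarithms for every $k$, and so is the first term of (2) for $k=1$.

The idea is to look for directions on which a shifted quadratic form is positive, which takes a single Krylov loop. The difficulty is to treat all $k$ correlations with only $k$ vectors per pass, since each correlation needs its own shift. We do this with a deflation step that loses nothing, however inaccurate the directions found so far are.

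## 2 Background: Canonical Correlation Analysis

### 2.1 Definition

Norms without a subscript are Euclidean or spectral. We write $\sigma_i(\cdot)$ and $\lambda_i(\cdot)$ for the $i$th largest singular value and eigenvalue, and $H_W$ for the orthogonal projector onto the span of $W$. As in [1], $\operatorname{dist}(W,W')=\|H_W-H_{W'}\|$, and arithmetic is exact. Let $p=p_1+p_2$ and $z=\operatorname{nnz}(X)+\operatorname{nnz}(Y)+n+p$. Unless stated otherwise, $\|X\|,\|Y\|\le1$. The matrices need not have full rank.

**Definition 1.** Let $U,V$ be orthonormal bases of the column spaces of $X,Y$ such that $D=U^\top V$ is rectangular diagonal, with entries $d_1\ge d_2\ge\dots\ge0$. The columns of $U,V$ are the *canonical variables*. The columns of $\Phi_x=X^+U$ and $\Phi_y=Y^+V$ are the *canonical weights*. We set $d_j=0$ beyond the diagonal of $D$.

We assume $d_k>0$, and write $U_1,V_1,\Phi_{x,1},\Phi_{y,1}$ for the first $k$ columns. Define

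$$R=\max\{\|\Phi_{x,1}\|,\|\Phi_{y,1}\|\},\qquad \kappa=\max\{\|X^+\|^2,\|Y^+\|^2\}=\max\{\|\Phi_x\|^2,\|\Phi_y\|^2\}.$$

When $\gamma>0$, let $\gamma_j=\gamma$ for $j\le k$ and $\gamma_j=1-d_j^2/d_k^2$ for $j>k$. With $\Gamma=\operatorname{diag}(\gamma_j)$ of the appropriate size, put

$$\chi_x=\|\Phi_x\Gamma^{-1/2}\|^2,\qquad\chi_y=\|\Phi_y\Gamma^{-1/2}\|^2,\qquad\chi=\chi_x+\chi_y.$$

Let $R_\ell$ be defined like $R$, using the first $\ell\ge k$ columns. Splitting the columns at $\ell$ gives

$$\chi\le\min\Big\{\frac{2\kappa}{\gamma},\ \frac{2R_\ell^2}{\gamma}+\frac{2\kappa}{\gamma_{\ell+1}}\Big\}.\tag{3}$$

**Definition 2.** A *frame* is a block diagonal matrix $S=\operatorname{diag}(S_x,S_y)$ such that $XS_x$ and $YS_y$ have orthonormal columns. Its correlations are $d_i(S)=\sigma_i(S_x^\top X^\top YS_y)$.

To *enlarge* $S$ by a vector $(w_x,w_y)\in\mathbb R^p$, append $w_x$ to $S_x$ after a Gram–Schmidt step on the images under $X$. Skip it if $Xw_x$ is already in the span of $XS_x$. Treat $w_y$ in the same way. To *truncate* $S$, keep the top $k$ singular pairs of $S_x^\top X^\top YS_y$. By interlacing, $d_i(S)\le d_i$, and enlarging never decreases $d_i(S)$. Truncating preserves $d_1(S),\dots,d_k(S)$.

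### 2.2 CCA and Ridge Regression

Let $C_{xx}=X^\top X$, $C_{yy}=Y^\top Y$, $C_{xy}=X^\top Y$, and

$$A=\begin{pmatrix}0&C_{xy}\\C_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}C_{xx}&0\\0&C_{yy}\end{pmatrix}.$$

For a penalty $\Omega=\operatorname{diag}(\Omega_x,\Omega_y)\succeq0$ with $B+\Omega\succ0$, define

$$d_i[\Omega]=\sigma_i\big((C_{xx}+\Omega_x)^{-1/2}C_{xy}(C_{yy}+\Omega_y)^{-1/2}\big),\qquad i\le k.$$

For $\Omega=\eta I$ these are the canonical ridge correlations of [7]. The number $d_i[\Omega]$ is positive and is the $i$th largest eigenvalue of the pencil $(A,B+\Omega)$. By the Courant–Fischer theorem, for $c>0$,

$$B+\Omega'\succeq c\,(B+\Omega)\quad\Longrightarrow\quad d_i[\Omega]\ge c\,d_i[\Omega'].\tag{4}$$

The ridge regression error of the true canonical variables is defined by

$$\mathcal E_x(\eta)^2=\min_W\ \|U_1-XW\|_F^2+\eta\|W\|_F^2,$$

and similarly for $\mathcal E_y(\eta)$. Taking $W=\Phi_{x,1}$ gives $\mathcal E_x(\eta)^2\le k\eta R^2$. The first lemma bounds the correlation lost to a penalty.

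**Lemma 1.** We have $d_i[\Omega]\le d_i$. Moreover:

(a) $d_i[\eta I]\ge d_i/(1+\eta R^2)$ for $i\le k$.

(b) If $XW_x=U_1$ and $YW_y=V_1$, then
$$\sum_{i\le k}\log\frac{d_i^2}{d_i[\Omega]^2}\le\operatorname{tr}(W_x^\top\Omega_xW_x)+\operatorname{tr}(W_y^\top\Omega_yW_y).$$

(c) $1-\prod_{i\le k}d_i[\eta I]^2/d_i^2\le(\mathcal E_x(\eta)+\mathcal E_y(\eta))^2$.

The second lemma turns large correlations into small distances.

**Lemma 2.** Assume $\gamma>0$. Let $S$ be a frame with $k$ columns in each block and $d_k(S)>0$. Put $\Delta(S)=\sum_{i\le k}\log(d_i^2/d_i(S)^2)$. Then:

(a) $\gamma\operatorname{dist}(XS_x,U_1)^2\le1-e^{-\Delta(S)}\le\Delta(S)$.

(b) Some $W_x$ with $XW_x=U_1$ satisfies $\|(I-H_{S_x})W_x\|_F^2\le\chi_x\Delta(S)$.

The same statements hold for $Y$.

Both lemmas are proved in the supplementary materials at the end of the paper.

## 3 Compute CCA by Finding Positive Directions

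For a shift $\lambda>0$, let $M=A/\lambda-B$. For a frame $S$, the eigenvalues of $S^\top MS$ are $\pm d_l(S)/\lambda-1$ and possibly $-1$. So the number of positive eigenvalues of $S^\top MS$ is the number of correlations of $S$ above $\lambda$.

### 3.1 A Special Case

Let $k=1$. Any $w$ with $w^\top Mw>0$ gives a pair of variables with correlation above $\lambda$. If $\lambda\le d_1[\rho I]$, then $\lambda_1(M)\ge\rho$. If also $\lambda\ge\|C_{xy}\|/2$, then $\|M\|\le3$, and a Krylov method finds such a $w$ in $\tilde O(\rho^{-1/2})$ steps. Bisection on $\lambda$ therefore approaches the ridge correlation at the cost of solving a ridge regression with penalty $\rho$, up to logarithms.

Krylov iteration on $A-\lambda B$ is the basis of the inverse-free method of Golub and Ye [8]. Their local rate for one eigenvector depends on the gap of this shifted matrix, and $\chi$ plays a similar role in our global bound. Locating eigenvalues by bisection and inertia is classical. Bisection with approximate eigenvector computations was used for trust region problems in [9].

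### 3.2 General Case

Treating each index $i\le k$ separately would use about $k^2$ vectors per Krylov step. We instead reuse the current frame through the Schur complement

$$M_S=M-MS(S^\top MS)^{-1}S^\top M.$$

**Theorem 1.** Let $S_0,S$ be frames with $\operatorname{span}S_0\subseteq\operatorname{span}S$. Let $P=I-H_{S_0}$ and $\rho>0$. Suppose $\lambda>0$ is not a correlation of $S$, and exactly $j$ correlations of $S$ exceed it. Let $j<i\le k$ and $m=i-j$.

(a) If $\lambda\le d_i[\rho P]$, then $\lambda_m(M_S)\ge\rho$.

(b) If $Z\in\mathbb R^{p\times m}$ satisfies $Z^\top M_SZ\succ0$, then enlarging $S$ by the columns of $Z$ gives a frame $S'$ with $d_i(S')>\lambda$.

*Proof.* Note that $B+\rho P\succ0$, since $B$ is positive definite on the span of $S_0$. Also $S^\top MS$ is invertible and has exactly $j$ positive eigenvalues.

(a) There is an $i$-dimensional subspace on which $w^\top Aw\ge\lambda w^\top(B+\rho P)w$, that is, $w^\top Mw\ge\rho\|Pw\|^2$. Within it, require $S^\top Mw$ to lie in the negative eigenspace of $S^\top MS$. These $j$ linear conditions leave a subspace $\mathcal T$ of dimension at least $m$. With $P_S=I-H_S$, every $w\in\mathcal T$ satisfies

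$$w^\top M_Sw\ge w^\top Mw\ge\rho\|Pw\|^2\ge\rho\|P_Sw\|^2.$$

Since $M_SS=0$, the left side equals $(P_Sw)^\top M_S(P_Sw)$. It remains to check that $P_S$ is injective on $\mathcal T$. If $0\ne w=Sc\in\mathcal T$, then $c$ lies in the negative eigenspace of $S^\top MS$. So $w^\top Mw<0$, a contradiction.

(b) Let $Z'=Z-S(S^\top MS)^{-1}S^\top MZ$. Then $S^\top MZ'=0$ and $Z'^\top MZ'=Z^\top M_SZ\succ0$. Thus $M$ is positive definite on a subspace of $\operatorname{span}(S,Z)$ of dimension $j+m=i$. The value $w^\top Mw$ depends only on $(Xw_x,Yw_y)$, and each such pair with $w\in\operatorname{span}(S,Z)$ also arises from the span of $S'$. Hence $S'^\top MS'$ has at least $i$ positive eigenvalues. ∎

Part (b) is a form of Haynsworth's inertia formula [10]. Part (a) says that the margin $\rho$ survives deflation exactly, with no accuracy requirement on $S$.

## 4 Algorithm

### 4.1 POS: a Chebyshev Based Search for Positive Directions

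The matrix $M_S$ can have a huge norm, either because $\lambda$ is close to a correlation of $S$ or because $d_1\gg d_k$. In both cases the large part has low rank and can be written down. So consider a symmetric $p\times p$ matrix $N=N_0+L$, where $\|N_0\|\le4$ and $L$ is a known symmetric matrix of low rank. Write $L=L_+-L_-$ for its positive and negative parts.

> **Algorithm 1: POS**
>
> **Input:** $N=N_0+L$, a block size $m$, and $\rho,\delta\in(0,1)$.
>
> **Output:** $Z\in\mathbb R^{p\times m}$.
>
> 1. Let $E=(4I+L_-)^{-1/2}$ and $\tilde N=ENE$.
> 2. Let $\theta=\rho/8$ and $q=\lceil3\theta^{-1/2}\log(2p/(\theta\delta))\rceil$.
> 3. Draw a standard Gaussian $G\in\mathbb R^{p\times m}$.
> 4. Return $Z=E\,T_q(I+2\tilde N)\,G$, where $T_q$ is the Chebyshev polynomial of degree $q$.

**Theorem 2.** If $\lambda_m(N)\ge\rho$, then $Z^\top NZ\succ0$ with probability at least $1-\delta$.

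The proof is in the supplementary materials. It shows that $E$ removes the large negative eigenvalues while keeping a margin of $\rho/8$. The rest is the usual gap-free analysis of a random start [11, 12].

### 4.2 Fast Algorithm for CCA

We start from a rough SVD of $C_{xy}$. Write $\sigma_i=\sigma_i(C_{xy})$, and note that $\sigma_k>0$. We use Theorem 1 of Musco and Musco [12] with accuracy $1/2$. In $O(\log p)$ passes, and with probability at least $0.95$, their simultaneous iteration returns $Z_0\in\mathbb R^{p_1\times k}$ with orthonormal columns such that

$$\|C_{xy}-Z_0Z_0^\top C_{xy}\|\le\tfrac32\sigma_{k+1},\qquad \sigma_i(Z_0^\top C_{xy})^2\ge\sigma_i^2-\tfrac12\sigma_{k+1}^2\quad(i\le k).\tag{5}$$

Let $Z_0'$ be an orthonormal basis of the span of $C_{xy}^\top Z_0$. Then $Z_0^\top C_{xy}Z_0'$ has the same singular values as $Z_0^\top C_{xy}$. So $XZ_0$ and $YZ_0'$ have full column rank, and their norms are at most one. Orthonormalizing them gives a frame $S^{(0)}$ with

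$$d_i(S^{(0)})\ge\sigma_i/2\qquad(i\le k).\tag{6}$$

Let $\tilde A$ be $A$ with $C_{xy}$ replaced by $Z_0Z_0^\top C_{xy}$. We apply POS to $M_S$ with the splitting

$$N_0=(A-\tilde A)/\lambda-B,\qquad L=\tilde A/\lambda-MS(S^\top MS)^{-1}S^\top M.\tag{7}$$

By (5), $\|N_0\|\le4$ whenever $\lambda\ge\sigma_k/2$.

For integers $t_1,t_2\ge1$, set

$$\rho=\frac1{2t_2^2},\qquad\xi=\frac{\rho^2}8,\qquad\tau=\frac{\rho^{t_1}}8,\qquad h_{\max}=\log\frac2\rho,$$

$$\mathcal H=\{\tau(1+\xi)^j:j=0,1,\dots\}\cap[0,h_{\max}],\qquad\delta=\frac1{100\,t_1k^2|\mathcal H|}.$$

The next routine tries to raise the $i$th correlation above $\lambda$ using at most $b$ new vectors.

> **Algorithm 2: TEST**
>
> **Input:** A frame $S$, an index $i$, a budget $b$, and a shift $\lambda$.
>
> **Output:** Failure, or success together with a block $Z$.
>
> 1. Let $j$ be the number of correlations of $S$ above $\lambda$. If $j\ge i$, succeed with an empty block. If $j<i-b$, fail.
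> 2. Choose $\lambda'\in(\lambda,e^\tau\lambda]$ so that $S$ has no correlation in $(\lambda,\lambda']$.
> 3. Run POS on $M_S$ at shift $\lambda'$, with $m=i-j$ and the splitting (7).
> 4. Succeed with its output $Z$ if $Z^\top M_SZ\succ0$. Otherwise fail.

The main algorithm visits the indices in dyadic order. This keeps the total block size at most $k$.

> **Algorithm 3: B-CCA**
>
> **Input:** $X,Y,k,t_1,t_2$.
>
> **Output:** A frame $\hat S$ and the variables $\hat X=X\hat S_x$, $\hat Y=Y\hat S_y$.
>
> 1. Compute $S^{(0)}$ and $\tilde A$.
> 2. For $s=1,\dots,t_1$, perform the following *sweep*.
>    - Set $S=S^{(s-1)}$ and $\Lambda=\{d_l(S^{(s-1)})e^h:l\le k,\ h\in\mathcal H\}$.
>    - For $b=2^{\lfloor\log_2k\rfloor},\dots,4,2,1$:
>      - For all odd multiples $i\le k$ of $b$ in parallel, run a binary search over $\Lambda$ with TEST$(S,i,b,\cdot)$. Move up after a success and down after a failure. Keep the block of the last success, if there is one.
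>      - When all these searches have ended, enlarge $S$ by the kept blocks.
>    - Truncate $S$ to obtain $S^{(s)}$.
> 3. Return $\hat S=S^{(t_1)}$.

The algorithm is not given $R$, $\kappa$, $\gamma$, $\chi$ or any correlation.

### 4.3 Error Analysis of B-CCA

The following is our main result.

**Theorem 3.** Assume $\|X\|,\|Y\|\le1$ and $d_k>0$. B-CCA makes $O(t_1t_2\log^3(pt_1t_2))$ passes and runs in time $\tilde O(t_1t_2(kz+k^2p)+t_1k^4)$. With probability at least $0.9$, both of the following hold.

(a) For every $i\le k$, the correlation $\hat d_i=d_i(\hat S)$ satisfies
$$\hat d_i\ \ge\ d_i[t_2^{-2}I]\ \ge\ \frac{d_i}{1+R^2/t_2^2}.$$

(b) If $d_k>d_{k+1}$, then
$$\max\{\operatorname{dist}(\hat X,U_1),\operatorname{dist}(\hat Y,V_1)\}\le\min\left\{\frac{\mathcal E_x(t_2^{-2})+\mathcal E_y(t_2^{-2})}{\sqrt\gamma},\ \ \sqrt k\Big(\frac{\sqrt\chi}{t_2}\Big)^{t_1}\right\}.$$

The proof is in the supplementary materials. The first sweep already gives (a) and the first term of (b). Each later sweep in effect penalizes only the distance to the previous frame, as in iterated Tikhonov regularization. This gives the second term.

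**Remark 1.** With $t_2=\lceil2\sqrt\chi\rceil$, the second term halves in every sweep. If $\chi$ is unknown and the budget is $T$, run $t_2=1,2,4,\dots\le T$ with $t_1=\lceil T/t_2\rceil$, and keep the output with the largest $\prod_i\hat d_i$. The proof of (b) uses the output only through this product, so the selection costs just one more logarithmic factor.

**Remark 2.** Replacing $X$ by a matrix $XF$ with the same column space does not change the canonical variables. So Theorem 3 applies with any preconditioner $F$ such that $\|XF\|\le1$. Suppose the top $k_{\rm pc}$ principal components are available, as in the analysis of [1]. Let $F$ divide the $j$th right singular direction by $\max\{\sigma_j(X),\sigma_{k_{\rm pc}+1}(X)\}$, and do the same for $Y$. Then our $\kappa$ becomes the reduced condition number in (1).

Access to single rows gives another preconditioner, which we build in the supplementary materials from randomized Kaczmarz steps [13].

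**Corollary 1.** Let $X,Y$ have any scaling, and let $\mu_x,\mu_y$ be their largest squared row norms. Put $\bar R^2=\max\{\mu_x\|\Phi_{x,1}\|^2,\mu_y\|\Phi_{y,1}\|^2\}$. Given $\bar R$ (or an upper bound used in its place), one can compute a frame with $\hat d_i\ge(1-\epsilon)d_i$ for all $i\le k$, with probability at least $0.8$, in time

$$\tilde O\big((kz+k^2p)(1+\bar R)/\sqrt\epsilon+k^4\big).$$

## 5 Comparisons

### 5.1 Earlier Upper Bounds

The table lists the number of products divided by $k$, without logarithmic factors.

| Goal | Earlier bounds | B-CCA |
|---|---|---|
| $\hat d_i\ge(1-\epsilon)d_i$ for all $i\le k$ | $\sqrt{\kappa/\epsilon}$ [4], or $R/\epsilon$ with a ridge | $R/\sqrt\epsilon$ |
| $\operatorname{dist}\le\epsilon$, independently of $\kappa$ (shown for $k=1$) | $R/(\epsilon\gamma)$ with a ridge | $R/(\epsilon\sqrt\gamma)$ |
| $\operatorname{dist}\le\epsilon$, at a linear rate | $\kappa/\gamma$ [1], $\sqrt{\kappa/\gamma}$ [4, 5] | $\sqrt\chi$ |

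The entries "with a ridge" are what the bounds of [4] give after regularizing the problem with the penalty allowed by Lemmas 1 and 2. That penalty is of order $\epsilon/R^2$ in the first row and $\epsilon^2\gamma/R^2$ in the second. Regularization removes $\kappa$, but it still pays for the outer loop.

By $R^2\le\kappa$ and (3), no entry for B-CCA is worse than the earlier ones. For an example of the gain, suppose the directions with correlation above $d_k/2$ have a weight matrix of bounded norm, while the other directions are ill conditioned. Then $R=O(1)$, and (3) gives

$$\sqrt\chi=O(\gamma^{-1/2}+\sqrt\kappa),$$

a sum where the earlier bound has a product. If $\kappa=1/\gamma=1/\epsilon=T$, the first and third rows both improve from $T$ to $\sqrt T$.

The stochastic version of LazyCCA runs in time $\tilde O((kz(1+\sqrt{\kappa'/n})+k^2p)/\sqrt\epsilon)$, where $\kappa'/n=2\max\{\mu_x,\mu_y\}/\lambda_{\min}(B)\ge\bar R^2$. Corollary 1 gives the corresponding improvement when $kp+k^3\le z$, as for tall data and small $k$. We make no claim against the "doubly stochastic" bounds of [3, 4], which favor very well conditioned data, or against methods that factor dense $p\times p$ matrices.

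### 5.2 Lower Bounds

Consider randomized algorithms that access the data by adaptively chosen products of $X,X^\top,Y,Y^\top$ with vectors. They output $k$ weight vectors for each view, and must succeed with probability at least $2/3$ on every instance of a given class, in every dimension.

**Theorem 4.** There is an absolute constant $c>0$ such that the following hold for $R_0\ge4$ and $0<\epsilon\le c$, on the class of instances with $\|X\|,\|Y\|\le1$ and $R\le R_0$.

(a) For every $k$, achieving $\hat d_k\ge(1-\epsilon)d_k$ requires at least $c\,kR_0/\sqrt\epsilon$ products.

(b) Let $k=1$ and $0<\gamma_0\le1/2$. Achieving $\operatorname{dist}(\hat X,U_1)\le\epsilon$ on the instances with $\gamma\ge\gamma_0$ requires at least $c\,R_0/(\epsilon\sqrt{\gamma_0})$ products.

The proof, in the supplementary materials, hides the canonical weights in the null space of a Gaussian matrix. It uses the fact that the unqueried part of a Gaussian matrix stays Gaussian, in the spirit of [14]. Bounds on the overlap between queries and a hidden subspace were used for PCA in [15] and for low rank approximation in [16].

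## 6 Conclusion and Future Work

Up to logarithms, B-CCA attains the top $k$ ridge canonical correlations with as many passes as one ridge regression with $k$ responses. This gives an optimal rate for the correlations that is free of condition numbers and gaps. It also gives a sharper finite time bound on the subspace error.

Our results are theoretical and assume exact arithmetic. A floating point analysis and an empirical study remain to be done. It would also be useful to remove the logarithmic factors, and to find the optimal dependence on $k$ in the distance bound.

## Supplementary Materials

Below, $\mathcal I$ ranges over index sets of size $k$, and $Q_{\mathcal I}$ denotes the corresponding rows of a matrix $Q$.

### A Proof of Lemma 1

Let $T_x=U^\top X(C_{xx}+\Omega_x)^{-1/2}$, and define $T_y$ similarly. Both have norm at most one, and $d_i[\Omega]=\sigma_i(T_x^\top DT_y)$. Hence $d_i[\Omega]\le d_i$.

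**(a) and (b).** Let $G_x=I+W_x^\top\Omega_xW_x$ and $G_y=I+W_y^\top\Omega_yW_y$. The matrix $(C_{xx}+\Omega_x)^{1/2}W_xG_x^{-1/2}$ has orthonormal columns, and so does its analogue for $Y$. Compressing $T_x^\top DT_y$ by these two matrices gives

$$d_i[\Omega]\ge\sigma_i\big(G_x^{-1/2}\operatorname{diag}(d_1,\dots,d_k)\,G_y^{-1/2}\big).$$

For (a), take $W_x=\Phi_{x,1}$ and $W_y=\Phi_{y,1}$, so that $\|G_x\|,\|G_y\|\le1+\eta R^2$. For (b), multiply over $i\le k$ and use $\log\det G\le\operatorname{tr}(G-I)$.

**(c).** Let $\Omega=\eta I$. Let $T_{x,1}$ consist of the first $k$ rows of $T_x$, and put

$$K_x=T_{x,1}T_{x,1}^\top=U_1^\top X(C_{xx}+\eta I)^{-1}X^\top U_1.$$

Then $0\prec K_x\preceq I$, and solving the ridge regression gives $\mathcal E_x^2=\operatorname{tr}(I-K_x)$. Define $\theta_x\in[0,\pi/2]$ by $\cos^2\theta_x=\det K_x$. Since $1-\det K_x\le\operatorname{tr}(I-K_x)$, we have $\sin\theta_x\le\mathcal E_x$.

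The matrix $O_x=T_{x,1}^\top K_x^{-1/2}$ has orthonormal columns. So $N_x=T_xO_x$ has norm at most one, and its top $k\times k$ block is $K_x^{1/2}$. By the Cauchy–Binet formula, the squares of the $k\times k$ minors of $N_x$ sum to at most one. The top minor is $\cos\theta_x$, so the squares of the others sum to at most $\sin^2\theta_x$.

Make the same definitions for $Y$. By interlacing, Cauchy–Binet and Cauchy–Schwarz,

$$\begin{aligned}\prod_{i\le k}d_i[\eta I]&\ge\det(N_x^\top DN_y)=\sum_{\mathcal I}\det(N_x)_{\mathcal I}\,\det(N_y)_{\mathcal I}\prod_{i\in\mathcal I}d_i\\&\ge(\cos\theta_x\cos\theta_y-\sin\theta_x\sin\theta_y)\prod_{i\le k}d_i.\end{aligned}$$

If $\theta_x+\theta_y\le\pi/2$, the left side of (c) is therefore at most $\sin^2(\theta_x+\theta_y)\le(\mathcal E_x+\mathcal E_y)^2$. Otherwise $\mathcal E_x+\mathcal E_y\ge\sin\theta_x+\cos\theta_x\ge1$, and (c) is trivial. ∎

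### B Proof of Lemma 2

Write $XS_x=UQ$, where $Q$ has orthonormal columns. Split $Q$ into its first $k$ rows $Q_1$ and the remaining rows $Q_2$. Let $\Gamma_2=\operatorname{diag}(\gamma_j)_{j>k}$, and put

$$\Sigma=Q_2^\top Q_2=I-Q_1^\top Q_1,\qquad J=Q_2^\top\Gamma_2Q_2.$$

Then $\gamma\Sigma\preceq J\preceq I$ and $\operatorname{dist}(XS_x,U_1)^2=\|\Sigma\|$.

Replacing $YS_y$ by all of $V$ can only increase the correlations. So $\prod_{i\le k}d_i(S)^2\le\det(Q^\top DD^\top Q)$. Also, for each $\mathcal I$,

$$\frac{\prod_{i\in\mathcal I}d_i^2}{\prod_{i\le k}d_i^2}\le\prod_{i\in\mathcal I,\,i>k}\frac{d_i^2}{d_k^2}=\prod_{i\in\mathcal I,\,i>k}(1-\gamma_i).$$

Two applications of Cauchy–Binet now give

$$e^{-\Delta(S)}\le\sum_{\mathcal I}(\det Q_{\mathcal I})^2\prod_{i\in\mathcal I,\,i>k}(1-\gamma_i)=\det(I-J).$$

The determinant is at most $1-\|J\|\le1-\gamma\|\Sigma\|$, which proves (a). It is also at most $e^{-\operatorname{tr}J}$, so $\operatorname{tr}J\le\Delta(S)$.

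For (b), let

$$\Theta=\begin{pmatrix}I-Q_1Q_1^\top\\-Q_2Q_1^\top\end{pmatrix},\qquad W_x=S_xQ_1^\top+\Phi_x\Theta.$$

Then $XW_x=U(QQ_1^\top+\Theta)=U_1$, and

$$\|(I-H_{S_x})W_x\|_F^2\le\|\Phi_x\Theta\|_F^2\le\chi_x\|\Gamma^{1/2}\Theta\|_F^2.$$

Since $Q_1$ is square,

$$\|\Gamma^{1/2}\Theta\|_F^2=\gamma\operatorname{tr}\Sigma^2+\operatorname{tr}\big(J(I-\Sigma)\big)=\operatorname{tr}J-\operatorname{tr}\big((J-\gamma\Sigma)\Sigma\big)\le\operatorname{tr}J\le\Delta(S).\qquad∎$$

### C Proof of Theorem 2

Since $N\succeq-4I-L_-=-E^{-2}$, we have $\tilde N\succeq-I$.

We next show that $\lambda_m(\tilde N)\ge\theta$. Let $J$ act as $(1+\theta)^{-1/2}$ on the range of $L_-$ and as the identity on its orthogonal complement. Then $J(L_+-(1+\theta)L_-)J=L$. Also $\|J\|\le1$ and $\|J-I\|\le\theta/2$, so $\|JN_0J-N_0\|\le4\theta$. Therefore

$$J(N-\theta E^{-2})J=JN_0J-4\theta J^2+L\succeq N-8\theta I=N-\rho I.$$

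The right side is positive semidefinite on an $m$-dimensional subspace. By congruence, so is $\tilde N-\theta I=E(N-\theta E^{-2})E$.

Now $Z^\top NZ=G^\top g(\tilde N)G$, where $g(x)=xT_q(1+2x)^2$. We have $g\ge-1$ on $[-1,0]$, and $g$ is nonnegative and increasing on $[0,\infty)$. Hence

$$Z^\top NZ\succeq g(\theta)\,G_1^\top G_1-G^\top G,$$

where $G_1$ holds the coordinates of $G$ along the top $m$ eigenvectors of $\tilde N$. It is a standard Gaussian $m\times m$ matrix.

By Markov's inequality, $\|G\|_F^2\le2pm/\delta$ with probability at least $1-\delta/2$. The distance from a column of $G_1$ to the span of the others is the absolute value of a standard normal variable. So all $m$ distances are at least $\delta/(2m)$ with probability at least $1-\delta/2$. Their reciprocals are the row norms of $G_1^{-1}$, so on this event $\sigma_m(G_1)^2\ge\delta^2/(4m^3)$.

It therefore suffices that $g(\theta)>8pm^4/\delta^3$. This follows from $m\le p$ and

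$$T_q(1+2\theta)\ge\tfrac12(1+2\sqrt\theta)^q\ge\tfrac12e^{q\sqrt\theta}\ge\tfrac12\big(2p/(\theta\delta)\big)^3.\qquad∎$$

### D Proof of Theorem 3

**The good event.** Assume (5). The correlations of the frames never decrease, so by (6) every shift is at least $\sigma_k/2$. Thus $\|N_0\|\le4$ in every call to POS. There are at most $t_1k^2|\mathcal H|$ calls, each with fresh randomness. By Theorem 2 and a union bound, with probability at least $0.99$ every call with $\lambda_m(M_S)\ge\rho$ returns a block with $Z^\top M_SZ\succ0$. Together with (5), this event has probability at least $0.9$, and we work on it from now on.

**Lemma 3.** Consider a sweep from $S_0$ to $S_+$. Let $P=I-H_{S_0}$ and $a_i=d_i(S_0)$. If $i\le k$, $h\le h_{\max}$ and $a_ie^h\le d_i[\rho P]$, then

$$\log d_i(S_+)\ge\log a_i+(1-\xi)h-2\tau.$$

*Proof.* Call $\lambda\in\Lambda$ *good for $i$* if $e^\tau\lambda\le d_i[\rho P]$. We claim that once index $i$ has been processed, $d_i(S)>\lambda$ for every $\lambda$ good for $i$. We use induction on the levels $b$.

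Let $i$ be an odd multiple of $b$, and let $\lambda$ be good for $i$. Either $i-b=0$, or $i-b$ was processed at an earlier level and $\lambda$ is good for it too. In both cases TEST finds $j\ge i-b$. If $j\ge i$, the test succeeds. Otherwise $\lambda'\le d_i[\rho P]$, and exactly $j$ correlations of $S$ exceed $\lambda'$. Theorem 1(a) then gives $\lambda_m(M_S)\ge\rho$, and the test again succeeds.

So the binary search never fails at a good point. Its last success is therefore at or above the largest good point, if one exists. Theorem 1(b) proves the claim.

If $h<2\tau$, the lemma follows from $d_i(S_+)\ge a_i$. Otherwise let $h'$ be the largest element of $\mathcal H$ not exceeding $h-\tau$. Then $a_ie^{h'}$ is good for $i$, and $h'\ge(h-\tau)/(1+\xi)\ge(1-\xi)h-\tau$. ∎

**Part (a).** Apply Lemma 3 to the first sweep with $h=\log(d_i[\rho I]/a_i)$. This is allowed: $d_i[\rho I]\le d_i[\rho P]$ by (4), and $h\le h_{\max}$ by (6) and $d_i[\rho I]\le\sigma_i/\rho$. Since $\xi h_{\max}\le\rho/4$ and $2\tau\le\rho/4$, we obtain

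$$d_i(S^{(1)})\ge e^{-\rho/2}d_i[\rho I].$$

Because $0\preceq B\preceq I$, we have $B+2\rho I\succeq\frac{1+2\rho}{1+\rho}(B+\rho I)$. Also $\log\frac{1+2\rho}{1+\rho}\ge\frac\rho{1+2\rho}\ge\frac\rho2$. So (4) gives

$$d_i(S^{(1)})\ge d_i[2\rho I]=d_i[t_2^{-2}I].$$

Later sweeps do not decrease the correlations. Lemma 1(a) completes part (a).

**Part (b), first term.** By Lemma 2(a), part (a) and Lemma 1(c),

$$\gamma\operatorname{dist}(\hat X,U_1)^2\le1-\prod_{i\le k}\frac{\hat d_i^2}{d_i^2}\le\big(\mathcal E_x(t_2^{-2})+\mathcal E_y(t_2^{-2})\big)^2.$$

The same holds for $\hat Y$.

**Part (b), second term.** Let $\omega=\chi/t_2^2=2\rho\chi$. We may assume $\omega\le1$, since distances are at most one. Every canonical weight has norm at least one, so

$$\gamma\chi\ge\|\Phi_{x,1}\|^2+\|\Phi_{y,1}\|^2\ge2.$$

Hence $\omega\ge\gamma\omega\ge4\rho$ and $R^2\le t_2^2$. Write $\Delta_s=\Delta(S^{(s)})$. We prove by induction that

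$$\Delta_s\le k\gamma\omega^s\qquad(1\le s\le t_1).\tag{8}$$

For $s=1$, the proof of part (a) and Lemma 1(b) give

$$\Delta_1\le t_2^{-2}\big(\|\Phi_{x,1}\|_F^2+\|\Phi_{y,1}\|_F^2\big)\le k\gamma\omega.$$

Now consider the sweep that starts from $S^{(s)}$, where $1\le s<t_1$. Put $h_i=\log(d_i[\rho P]/a_i)$. After the first sweep, $a_i\ge d_i/(1+R^2/t_2^2)\ge d_i/2$. So $h_i\le\log(d_i/a_i)\le\log2\le h_{\max}$, and Lemma 3 gives

$$\log\frac{d_i}{d_i(S^{(s+1)})}\le\log\frac{d_i}{d_i[\rho P]}+\xi\log\frac{d_i}{a_i}+2\tau.$$

Apply Lemma 1(b) with $\Omega=\rho P$ and the matrices $W_x,W_y$ of Lemma 2(b). It gives $\sum_{i\le k}\log(d_i^2/d_i[\rho P]^2)\le\rho\chi\Delta_s$. Therefore

$$\Delta_{s+1}\le(\rho\chi+\xi)\Delta_s+4k\tau.$$

Here $\rho\chi=\omega/2$ and $\xi\le\rho\le\omega/4$. Also $4k\tau\le k\rho^{s+1}/2\le k\gamma\omega^{s+1}/4$, because $\gamma\omega^{s+1}\ge(4\rho)^{s+1}$. This proves (8). By Lemma 2(a), both squared distances are at most $k\omega^{t_1}$.

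**Cost.** We have $|\mathcal H|=O(t_1t_2^4\log(2t_2))$, so each binary search makes $O(\log(pt_1t_2))$ tests. Each test multiplies a block by $M_S$ at most $q+1=O(t_2\log(pt_1t_2))$ times. At level $b$ there are at most $k/b$ searches, each with at most $b$ columns. One multiplication for all of them together is thus one pass. A sweep has $O(\log(2k))$ levels, and enlarging the frame takes $O(1)$ passes per level. This gives the stated number of passes.

A frame has $O(k\log(2k))$ columns. At a given level, every matrix $L$ in (7) has its range in the span of $\tilde A$, $AS$ and $BS$. We compute an orthonormal basis of this span once per level, in time $\tilde O(k^2p)$. In that basis, forming and diagonalizing $L$ costs $\tilde O(k^3)$ per test, counting a small dense eigendecomposition as cubic. The low rank multiplications cost $\tilde O(k^2p)$ per pass. The grid $\Lambda$ is never listed: it is a union of $k$ explicit increasing sequences, so nested binary searches find its element of any given rank in time $\tilde O(k^2)$. Adding these costs gives the stated running time. ∎

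### E Proof of Corollary 1

We construct a preconditioner for $X$, and treat $Y$ in the same way. Since $\bar R$ is invariant under scaling, assume $\mu_x=1$.

Let $g_1,\dots,g_n$ be the rows of $[X,\ I_n]$, so that $\|g_j\|^2\le2$. Let $P_0$ be the projector onto the kernel of this matrix, which is $\{(w,-Xw):w\in\mathbb R^{p_1}\}$. The upper left block of $P_0$ is $(I+C_{xx})^{-1}$.

Let $\Pi$ be a product of $m=\lceil2n\log(100n^2)\rceil$ projectors $I-g_jg_j^\top/\|g_j\|^2$, with independent uniform indices $j$. The indices are drawn once and then fixed. We have $\Pi=P_0+\Pi_1$, where $\Pi_1=(I-P_0)\Pi(I-P_0)$. All $n$ singular values of $[X,\ I_n]$ are at least one, so

$$\mathbb E\big[g_jg_j^\top/\|g_j\|^2\big]\succeq\frac{I-P_0}{2n},\qquad\text{and hence}\qquad\mathbb E\|\Pi_1\|_F^2\le n\Big(1-\frac1{2n}\Big)^m\le\frac1{100n}.$$

By Markov's inequality, with probability at least $0.98$ we have $\|\Pi_1\|^2\le1/n$ and the sampled rows have $\tilde O(z)$ nonzeros in total. Put $F_0=[I_{p_1},\ 0]\,\Pi$. Since $\Pi\Pi^\top=P_0+\Pi_1\Pi_1^\top$ and $I+C_{xx}\preceq2nI$,

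$$(I+C_{xx})^{-1}\preceq F_0F_0^\top\preceq3(I+C_{xx})^{-1}.$$

By [17], there is a random matrix $\Psi$ with $\tilde O(p_1)$ rows and polylogarithmically many nonzeros per column which, with probability at least $0.99$, preserves all squared norms in a fixed $p_1$-dimensional subspace up to a factor in $[1/2,3/2]$. Apply this to the range of $F_0^\top$, and let $F=F_0\Psi^\top/\sqrt5$. Then

$$\tfrac1{10}(I+C_{xx})^{-1}\preceq FF^\top\preceq(I+C_{xx})^{-1}.$$

So $XF$ has norm at most one, has $\tilde O(p_1)$ columns, and has the same column space as $X$. Multiplying by it or by its transpose costs $\tilde O(z)$. A weight $\phi$ for $X$ gives the weight $F^+\phi$ for $XF$, and

$$\|F^+\phi\|^2=\phi^\top(FF^\top)^{-1}\phi\le10(\|\phi\|^2+\|X\phi\|^2).$$

The preconditioned problem therefore has $R^2\le10(1+\bar R^2)$. Apply Theorem 3(a) with $t_1=1$ and $t_2=\lceil\sqrt{10(1+\bar R^2)/\epsilon}\,\rceil$, and map the output back through the preconditioners. The total failure probability is at most $2(0.03)+0.1<0.2$. ∎

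### F Proof of Theorem 4

In this section $N$ is a dimension.

**Lemma 4.** Let $W\in\mathbb R^{(N-k)\times N}$ be standard Gaussian, with kernel $\mathcal N$. Suppose an algorithm makes at most $q$ products with $W$ or $W^\top$ and outputs a subspace $\mathcal Z$ of dimension at most $\ell$. If $\operatorname{tr}(H_{\mathcal N}H_{\mathcal Z})\ge k/2$ with probability at least $1/2$, then $q+\ell\ge N/5$.

*Proof.* Assume $q+\ell<N$, and condition on the internal randomness of the algorithm. Append a basis of $\mathcal Z$ to its queries to $W$. By orthogonalizing and dropping redundant queries, we may assume that the queries on each side are orthonormal.

Consider a query $Wv$. Let $\mathcal V$ and $\mathcal U$ be the spans of the earlier queries to $W$ and $W^\top$, and let $\mathcal U'=\mathcal U+W\mathcal V$. Condition on the history, which determines $v$, and also on $H_{\mathcal U'}W$. Each query reveals one row or column of the remaining Gaussian block, in a basis determined by the past. By rotational invariance and induction, the block of $W$ from $\mathcal V^\perp$ to $\mathcal U'^\perp$ is still standard Gaussian.

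The subspace

$$\mathcal K=\{x\in\mathcal V^\perp:H_{\mathcal U'}Wx\in W\mathcal V\}$$

is fixed by the conditioning. Its dimension is at least $N-\dim\mathcal V-\dim\mathcal U\ge N-q-\ell$. The projection of $\mathcal N$ onto $\mathcal V^\perp$ is

$$\mathcal N'=\{x\in\mathcal V^\perp:Wx\in W\mathcal V\}=\{x\in\mathcal K:(I-H_{\mathcal U'})Wx=0\}.$$

Its conditional law is invariant under orthogonal maps of $\mathcal K$, and its dimension is at most $k$ almost surely. Hence $\mathbb E\|H_{\mathcal N'}v\|^2\le k/(N-q-\ell)$.

Projecting a vector onto $\mathcal V^\perp$ preserves its inner product with $v$ and does not increase its norm. So $\|H_{\mathcal N}v\|\le\|H_{\mathcal N'}v\|$. Summing over the queries to $W$ and removing all conditioning gives

$$\frac k4\le\mathbb E\operatorname{tr}(H_{\mathcal N}H_{\mathcal Z})\le\frac{k(q+\ell)}{N-q-\ell}.\qquad∎$$

We also use the following consequence of [18, Theorem 1.1] and the standard norm bound for Gaussian matrices. There are constants $c_0>0$ and $N_0$ such that, for $N\ge N_0$ and $0\le j<N$, all $N-j$ singular values of a standard Gaussian $(N-j)\times N$ matrix lie in

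$$\big[c_0(j+1)/\sqrt N,\ 3\sqrt N\big]\tag{9}$$

with probability at least $0.99$.

In both parts below, $\bar W=W/(4\sqrt N)$ and $Y=\binom{0}{I_N}$. A product with $X$ or $X^\top$ can be simulated by one product with $W$ or $W^\top$. Taking $c$ small ensures that $N/k$ exceeds any required constant.

**Part (a).** Let

$$\alpha=\frac1{R_0},\qquad N=\Big\lfloor\frac{c_0kR_0}{14\sqrt\epsilon}\Big\rfloor,\qquad X=\begin{pmatrix}\bar W\\\alpha I_N\end{pmatrix}.$$

On the event (9), $\|X\|^2\le9/16+\alpha^2\le1$. The top $k$ correlations equal one, the corresponding weights of $X$ span $\mathcal N$, and $R=R_0$. The squared nonzero singular values of $\bar W$ are at least $(c_0k/(4N))^2\ge12\epsilon\alpha^2$.

Suppose $\hat d_k\ge1-\epsilon$. Then every $w$ in the span $\mathcal Z$ of the output weights for $X$ satisfies $\alpha\|w\|=\|H_YXw\|\ge(1-\epsilon)\|Xw\|$. For $\epsilon\le1/2$ this gives

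$$\|\bar Ww\|^2\le\big((1-\epsilon)^{-2}-1\big)\alpha^2\|w\|^2\le6\epsilon\alpha^2\|w\|^2.$$

Hence $\|H_{\mathcal N}w\|^2\ge\|w\|^2/2$ on $\mathcal Z$, and $\operatorname{tr}(H_{\mathcal N}H_{\mathcal Z})\ge k/2$. This happens with probability above $1/2$. Lemma 4 gives $q\ge N/5-k\ge N/10$.

**Part (b).** Let $k=1$. The unit null vector $v=(v_1,v')$ of $W$ is uniform on the sphere, up to sign. Let $\bar W'$ be $\bar W$ without its first column. For a small constant $c_1\le1$ and large $N$, the following hold together with probability at least $0.95$:

$$c_1\le\sqrt N|v_1|\le\frac1{c_1},\qquad\|v'\|\ge\frac12,\qquad\|\bar W\|\le\frac34,\qquad\sigma_{\min}(\bar W')\ge\frac{c_0}{4N}.$$

Set

$$\alpha=\frac{12\epsilon}{c_1^2R_0},\qquad N=\Big\lfloor\frac{c_0}{6\alpha\sqrt{\gamma_0}}\Big\rfloor,\qquad\zeta=\frac{2\sqrt N}{c_1R_0},\qquad\beta=\max\{1,2\zeta\}.$$

For small $c$ we have $\alpha\le1/R_0$. Define

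$$X_0=\begin{pmatrix}\bar W\\\operatorname{diag}(\zeta,\alpha I_{N-1})\end{pmatrix},\qquad X=X_0\operatorname{diag}(1/\beta,I_{N-1}).$$

We first check that this instance belongs to the class. We have $\|X\|^2\le9/16+1/4\le1$. The top correlation is $d_1=1$, with canonical variable $u=X_0v/\nu$, where $\nu=\|X_0v\|$ satisfies

$$\frac2{R_0}\le\zeta|v_1|\le\nu\le\zeta|v_1|+\alpha\le\frac3{c_1^2R_0}.$$

The weight of $u$ in $X$ is $(\beta v_1,v')/\nu$. Its norm is at most $(1+2\zeta|v_1|)/\nu\le R_0/2+2\le R_0$. The weight of $u$ in $Y$ has norm one. Applying Courant–Fischer to the hyperplane $w_1=0$ gives

$$d_2^2\le\frac{\alpha^2}{\alpha^2+\sigma_{\min}(\bar W')^2}\le\frac1{1+2\gamma_0},$$

so $\gamma\ge\gamma_0$.

Suppose the output weight $\hat w=(\hat w_1,\hat w')$ satisfies $\operatorname{dist}(X\hat w,u)\le\epsilon$. Then some multiple of $X\hat w$ is within $\epsilon$ of $u$. The last $N-1$ coordinates of that multiple are proportional to $\hat w'$. Those of $u$ equal $\alpha v'/\nu$, which has norm at least $2\epsilon$. So the sine of the angle between $\hat w'$ and $v'$ is at most $1/2$.

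Consequently $\mathcal Z=\operatorname{span}(e_1,\hat w)$ satisfies $\|H_{\mathcal Z}v\|^2\ge3/4$. This happens with probability above $1/2$. Lemma 4 gives $q\ge N/5-2\ge c\,R_0/(\epsilon\sqrt{\gamma_0})$ for $c$ small enough. ∎
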